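# Optimal Trade-offs among Loss, Communication and Rounds for Common Neighborhood Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the common neighbors of two vertices is a building block of bipartite graph analysis, and edge local differential privacy (edge LDP) allows it to be done without a trusted curator. The best algorithm of He et al. (SIGMOD 2025) uses three rounds and communication linear in the number of vertices. We determine what can be achieved with any privacy budget, any number of rounds and any at least logarithmic amount of communication. Suppose the query vertices have degrees at most $a\le b$ and may send $C$ bits. For bounded $\varepsilon$, the optimal expected L2 loss is $\Theta(\min\{a^2,\ a/\varepsilon^2+ab/C\})$ with two or more rounds, and $\Theta(\min\{a^2,\ b/\varepsilon^2+ab/C\})$ with one round. In particular, two rounds and $O(\varepsilon^2b+\log b)$ bits give the optimal order of loss. For unbounded $\varepsilon$ we characterize the loss up to constant factors and an additive $O(a)$. In that regime a third round can reduce the loss polynomially, and three rounds attain the optimal rate.

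## 1 Introduction

In a user-item network, the number of items shared by two users underlies similarity scores, graph projection and biclique counting. The item lists are sensitive, so each user should randomize what it reveals about its own list. Edge LDP formalizes this requirement.

He, Wang, Zhang, Lin and Zhang [1] introduced common neighborhood estimation under edge LDP. Their main result (Theorem 8 of [1]) is that the unbiased double-source estimator of their algorithm MultiR-DS has expected L2 loss

$$F=\frac{e^{\varepsilon_1}}{(e^{\varepsilon_1}-1)^2}\left(\alpha^2d_u+(1-\alpha)^2d_w+\frac{2(\alpha^2+(1-\alpha)^2)e^{\varepsilon_1}}{\varepsilon_2^2}\right).\tag{1}$$

Here $d_u,d_w$ are the degrees of the query vertices, $\alpha\in[0,1]$ is a weight, and $\varepsilon_1,\varepsilon_2$ are parts of the budget $\varepsilon$. For $\varepsilon\le1$, the optimized loss has order $\min(d_u,d_w)/\varepsilon^2+1/\varepsilon^4$. The algorithm takes three rounds, and its communication is linear in the number of vertices.

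Private encodings of sparse vectors [2, 3] can make the communication depend on the degrees instead. They leave open how much communication and interaction the problem requires.

**Challenges.** Settling this question raises three difficulties.

- *Challenge 1.* In a single round, a vertex must size its message without knowing the other vertex's degree.
- *Challenge 2.* At the optimal message length, one bit summarizes many neighbors. The resulting estimator must still be unbiased and have small sensitivity.
- *Challenge 3.* Without privacy, the low-degree vertex can simply send its list. A lower bound that grows linearly with the larger degree must therefore use privacy and communication together, over arbitrarily many rounds.

**Our approaches.** For Challenge 1, each vertex publishes a sketch sized by its own noisy degree, and the curator folds the longer sketch onto the shorter. For Challenge 2, a bucket is encoded by one bit whose bias is a sine of the bucket's signed count. The expectation then has a closed form that can be inverted without bias. For Challenge 3, we reduce the algorithm to one coordinate at a time. We show that the low-degree vertex can concentrate the other vertex's communication on its own neighbors by a factor of at most $O(e^\varepsilon)$. A private hint achieves this factor.

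**Contributions.**

- We prove matching upper and lower bounds on the loss for every number of rounds (Theorem 1).
- For $\varepsilon\le1$, we obtain the order of loss of MultiR-DS in two rounds with $O(\varepsilon^2(d_u+d_w))$ bits plus a logarithmic term, without knowing the degrees (Corollary 1). Given a degree bound, we also recover (1) within a factor $1+\eta$ at a cost independent of the graph size (Theorem 5).
- We show that privacy itself costs communication. For large $a$, loss $O(a)$ needs $\Theta(b)$ bits at $\varepsilon=1$, however many rounds are used. Without privacy it needs $\Theta(a\log(2b/a))$ bits.
- We give an optimal one-round algorithm that answers all vertex pairs from one release per vertex (Theorem 2).

## 2 Preliminary

| Notation | Definition |
|---|---|
| $A,B$ | the neighbor sets of $u$ and $w$, of sizes $d_u,d_w$ |
| $c$ | the number of common neighbors of $u$ and $w$ |
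| $a\le b$ | upper bounds on $d_u$ and $d_w$ |
| $\sigma^2=\sigma^2(\varepsilon)$ | $e^\varepsilon/(e^\varepsilon-1)^2$ |
| $\bar\varepsilon,\ \rho$ | $\min(\varepsilon,1)$ and $\bar\varepsilon^{-2}$ |
| $D_x$ | $d_x+\rho$ |
| $M$ | $\min\{e^\varepsilon,b/a\}$ |

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Note that $\sigma^2\le\rho\lesssim1+\sigma^2$.

### 2.1 Problem definition

The graph has layers $U$ and $L$, with $|U|=n_1$ and query vertices $u,w\in L$. All parties share a public random string. In each round, $u$ and $w$ each post a self-delimiting bit string. A message may depend on the sender's list and private coins, the public string, and earlier rounds. The curator computes an estimate $\hat f$ from the *transcript*, which consists of the public string and all messages.

As in the algorithms of [1], the vertices of $U$ are silent. The other vertices of $L$ hold no information about $A$ or $B$ and are omitted.

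**Definition 1.** An algorithm satisfies *$\varepsilon$-edge LDP* if, on every input, changing one bit of one neighbor list changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. On a given input, its *loss* is $\mathbb E(\hat f-c)^2$ and its *communication* is the expected total length of its messages.

**Problem statement.** Call an input *admissible* if $d_u\le a$ and $d_w\le b$. Consider the $r$-round $\varepsilon$-edge LDP algorithms with communication at most $C$ on every admissible input. Let $R_r$ be the infimum of their worst-case losses over admissible inputs. We want to determine $R_r$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for all integers $1\le a\le b\le n_1$, all $\varepsilon>0$, and $c_0\ln(2b)\le C\le\infty$. For every $r\ge1$,*

$$R_r+a\asymp\min\{a^2,\ a+\Phi_r\},$$

*where*

$$\begin{aligned}
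\Phi_1&=b\sigma^2+\frac{ab}{C},\\
\Phi_2&=\min\left\{a\sigma^2+\frac{ab}{C},\ \ b\sigma^2+\frac{ab\ln(2M)}{MC}\right\},\\
\Phi_r&=a\sigma^2+\frac{ab}{MC}+\frac{a^2\ln(2M)}{C}\qquad(r\ge3).
\end{aligned}$$

*If $\varepsilon\le\varepsilon^*$, then with constants depending only on $\varepsilon^*$,*

$$R_1=\Theta\left(\min\left\{a^2,\frac b{\varepsilon^2}+\frac{ab}C\right\}\right),\qquad R_r=\Theta\left(\min\left\{a^2,\frac a{\varepsilon^2}+\frac{ab}C\right\}\right)\quad(r\ge2).$$

*The lower bounds hold for all $C\ge1$.*

**Example 1.** With $b=a^2$, $\varepsilon=1$ and $C=\infty$, we get $R_1\asymp a^2$ and $R_2\asymp a$. With $b=a^3$, $e^\varepsilon=a$, $C=a^2$ and $a$ large, we get $R_2\asymp a^2$ and $R_3\lesssim a$.

### 2.2 Warm up

Let $\mathrm{Geo}(\varepsilon)$ be the law on $\mathbb Z$ with $\Pr(Z=z)\propto e^{-\varepsilon|z|}$. Adding it independently to each coordinate of an integer vector of $\ell_1$-sensitivity one gives $\varepsilon$-edge LDP [12]. It has variance $2\sigma^2(\varepsilon)$, and $\Pr(Z\le-t)\le e^{-\varepsilon t}$ for $t\ge0$. We use sequential composition and post-processing freely. An integer $z$ is sent with $O(\ln(2+|z|))$ bits.

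A vertex $x$ *reports its scale* by sending $d_x+Z$ with $Z\sim\mathrm{Geo}(\bar\varepsilon/3)$. This takes $O(\ln(2D_x))$ bits in expectation. Everyone then sets $\hat d_x=\max\{d_x+Z,\rho\}$.

**Lemma 1.** $\mathbb E\,e^{d_x/(8\hat d_x)}\lesssim1$ *and* $\mathbb E[\hat d_x\,e^{d_x/(8\hat d_x)}]\lesssim D_x$.

*Proof.* When $\hat d_x\ge d_x/2$, the exponential is at most $e^{1/4}$, and $\mathbb E\hat d_x\le D_x+\mathbb E|Z|\lesssim D_x$. The complementary event has probability at most $e^{-\bar\varepsilon d_x/6}$. On it, $\hat d_x\le d_x$ and the exponential is at most $e^{\bar\varepsilon^2d_x/8}$. ∎

Hash collisions will shrink our estimators by a factor $e^{-\lambda d}$, where $d$ is a private degree. The next lemma removes this factor.

**Lemma 2.** *Let $Z\sim\mathrm{Geo}(\varepsilon_0)$ and $0\le\lambda\le\varepsilon_0/4$. Put $W=e^{\lambda Z}/\mathbb Ee^{\lambda Z}$ and $\nu=6\lambda^2/\varepsilon_0^2<1$. Then $e^{\lambda d}W$ can be computed from $d+Z$. For any $S$ independent of $Z$,*

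$$\mathbb E[WS]=\mathbb ES,\qquad \mathrm{Var}(WS)\le(1+\nu)\mathrm{Var}\,S+\nu(\mathbb ES)^2.$$

*Proof.* It suffices to show $\mathbb EW^2\le1+\nu$. Jensen's inequality gives $\mathbb Ee^{\lambda Z}\ge1$. Summing geometric series and using the convexity of $\sinh$ on $[0,\infty)$,

$$\mathbb Ee^{2\lambda Z}=\left(1-\frac{\sinh^2\lambda}{\sinh^2(\varepsilon_0/2)}\right)^{-1}\le\left(1-\frac{4\lambda^2}{\varepsilon_0^2}\right)^{-1}\le1+\nu.\qquad∎$$

## 3 A one-round approach

We use a noisy CountSketch [11, 3] with nested buckets. The public string gives each $v\in U$ an independent uniform sign $s(v)$ and a uniform bit sequence. For a power of two $k$, the bucket of $v$ is given by the first $\log_2k$ bits. The *length-$k$ sketch* of a set lists the sum of its signs in each bucket. Adding up coordinates with a common prefix *folds* a longer sketch into a shorter one.

**Algorithm 1: OneR-Fold**, with parameter $k\in[1,\infty]$.

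1. Each vertex $x$ reports its scale. Let $k_x$ be the largest power of two not exceeding $\min\{k,\hat d_x/\sigma^2\}$.
2. Vertex $x$ adds $\mathrm{Geo}(\varepsilon-\bar\varepsilon/3)$ noise to each coordinate of its length-$k_x$ sketch. It rounds each result, independently and without bias, to an adjacent multiple of $\sqrt{\hat d_x/k_x}$, and sends the integer multipliers.
3. For a query $(u,w)$, the curator folds the longer vector to the length of the shorter and returns their inner product.

**Theoretical analysis for OneR-Fold.** The messages do not depend on the query, so one release per vertex serves all pairs.

**Theorem 2.** *OneR-Fold satisfies $\varepsilon$-edge LDP and is unbiased. Its loss is $O(\sigma^2(D_u+D_w)+D_uD_w/k)$. Vertex $x$ sends $O(\min\{k,D_x/\sigma^2\}+\ln(2D_x))$ bits in expectation.*

*Proof.* The degree and the sketch each have sensitivity one, which gives privacy.

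Condition on the scales, and say $k_u\le k_w$. Given the hashes, the errors from noise and rounding are independent and centered. For vertex $x$, each has variance $O(\sigma^2+\hat d_x/k_x)=O(\hat d_x/k_x)$. After folding, the two vectors are $z^x+e^x$, where $z^x$ is the exact length-$k_u$ sketch and each coordinate of $e^x$ has variance $O(\hat d_x/k_u)$.

Expanding in the signs gives

$$\mathbb E\langle z^u,z^w\rangle=c,\qquad \mathrm{Var}\langle z^u,z^w\rangle\le2d_ud_w/k_u,\qquad \mathbb E\|z^x\|^2=d_x.$$

The four terms of $\langle z^u+e^u,z^w+e^w\rangle$ are uncorrelated. So the estimate has mean $c$ and variance at most a constant times

$$\frac{(d_u+\hat d_u)(d_w+\hat d_w)}{\min(k_u,k_w)}\lesssim(d_u+\hat d_u)(d_w+\hat d_w)\left(\frac1k+\frac{\sigma^2}{\hat d_u}+\frac{\sigma^2}{\hat d_w}\right).$$

The scales are independent, and Lemma 1 gives $\mathbb E\hat d_x\lesssim D_x$ and $\mathbb E[d_x/\hat d_x]\lesssim1$. The loss bound follows.

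Each multiplier has conditional second moment $O(1+d_x/\hat d_x)$. The sketch therefore costs $O(\mathbb E[k_x(1+d_x/\hat d_x)])=O(\min\{k,D_x/\sigma^2\})$ bits. ∎

## 4 Multiple-round approaches

### 4.1 One bit per bucket

We keep the single-source pattern of [1], in which $w$ publishes and $u$ evaluates the publication on its true neighbors. We change what $w$ publishes.

**Algorithm 2: TwoR-Sine**, with parameter $k\in[1,\infty]$.

1. *Round 1.* Vertex $w$ reports its scale. Set
$$k_w=\lfloor\min\{k,\hat d_w/\rho\}\rfloor,\qquad\omega=\tfrac14\sqrt{k_w/\hat d_w},\qquad\gamma=e^{-\lambda}=1-\frac{1-\cos\omega}{k_w}.$$
Using a public uniform hash $h:U\to[k_w]$ and public signs $s$, vertex $w$ computes $z_j=\sum_{v\in B,\,h(v)=j}s(v)$. It sends independent bits $\xi_j\in\{\pm1\}$ with means $\frac12\sin(\omega z_j)$. It also sends $d_w+Z'$ with $Z'\sim\mathrm{Geo}(\bar\varepsilon/3)$.
2. *Round 2.* Vertex $u$ computes $T=\sum_{v\in A}s(v)\xi_{h(v)}$ and sends $T+Z''$ with $Z''\sim\mathrm{Geo}(\varepsilon)$.
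3. The curator returns $W(T+Z'')/\mu$. Here $\mu=\frac12\gamma^{d_w-1}\sin\omega$, and $W$ is defined from $Z'$ as in Lemma 2.

We have $\omega\le\bar\varepsilon/4$ and $\lambda\le\omega^2/k_w=1/(16\hat d_w)\le\bar\varepsilon/12$. So Lemma 2 applies with $\nu\le\rho/\hat d_w^2$, and the curator can compute $W/\mu$.

**Lemma 3.** *Given $\hat d_w$, we have $\mathbb ET=c\mu$ and $\mathrm{Var}\,T\le d_u$.*

*Proof.* Write $T_v=s(v)\xi_{h(v)}$. If $v\notin B$, then $s(v)$ is independent of everything else. So $T_v$ is centered and uncorrelated with the other terms.

For $v\in B$, use $\mathbb E_s[s\sin(\omega s+\omega z)]=\sin\omega\cos(\omega z)$. Averaging over the sign of any other element of $B$ in the same bucket contributes a factor $\cos\omega$. Averaging over $h$ then gives $\mathbb ET_v=\mu$.

For distinct $v,v'\in B$, the product $T_vT_{v'}$ has mean zero given $h(v)=h(v')$. The same calculation for two distinct buckets gives

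$$\mathbb E[T_vT_{v'}]=\left(1-\frac1{k_w}\right)\frac{\sin^2\omega}4(2\gamma-1)^{d_w-2}\le\mu^2,$$

since $0\le1-1/k_w\le2\gamma-1\le\gamma^2$. All covariances are thus nonpositive, and $T_v^2=1$. ∎

**Theoretical analysis for TwoR-Sine.**

**Theorem 3.** *TwoR-Sine satisfies $\varepsilon$-edge LDP and is unbiased. Its loss is $O(D_u(\rho+d_w/k))$, and its communication is $O(\min\{k,D_w/\rho\}+\ln(D_u+D_w))$.*

*Proof.* One edge of $w$ changes one $z_j$ by one, and $\ln(1\pm\frac12\sin\omega z)$ is $\omega$-Lipschitz in $z$. So $w$ spends at most $2\bar\varepsilon/3+\omega\le\varepsilon$. Vertex $u$ spends $\varepsilon$, because $T$ has sensitivity one.

By Lemmas 2 and 3, given $\hat d_w$ the estimate has mean $c$ and variance at most

$$\frac{2(d_u+2\sigma^2)}{\mu^2}+\frac{\rho\,d_w^2}{\hat d_w^2}\lesssim D_u\left(\rho+\frac{\hat d_w}k\right)e^{d_w/(8\hat d_w)}.$$

Lemma 1 gives the loss bound. The messages consist of $k_w$ bits and three integers. ∎

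**Corollary 1.** *For $\varepsilon\le1$ there is an unbiased two-round $\varepsilon$-edge LDP algorithm that needs no degree bounds. Its loss is $O(\min(d_u,d_w)/\varepsilon^2+1/\varepsilon^4)$, and its communication is $O(\varepsilon^2(d_u+d_w)+\ln(D_u+D_w))$.*

*Proof.* Run TwoR-Sine in both directions, with $k=\infty$ and budget $\varepsilon/3$. Each vertex also sends its degree plus fresh $\mathrm{Geo}(\varepsilon/3)$ noise. The curator keeps the run whose second speaker reported the smaller degree. This choice is independent of both runs, and the chosen vertex has expected degree at most $\min(d_u,d_w)+O(1/\varepsilon)$. ∎

### 4.2 Private hints for large budgets

Let $\varepsilon\ge3$ and let $a,b$ be public. Vertex $u$ can now afford to indicate roughly where its neighbors lie.

Fix an integer $1\le\ell\le a$, and put $\tau=1/(8a)$, $m=\lceil M\rceil$ and $\pi=1/40$. Independently for each $v\in U$, the public string places $v$ in at most one of $\ell$ groups, with probability $\tau$ for each group. It also gives $v$ a uniform *label*, consisting of a color in $[m]$ and a sign. Call $v\in A$ *alone* if it lies in a group containing no other element of $A$.

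**Algorithm 3: TwoR-Hint and ThreeR-Hint.**

1. *Round 1.* Vertex $u$ *selects* each alone neighbor independently with probability $\pi$. For each group it reports the label of the selected neighbor, or a uniform label if there is none. It also sends $d_u+Z$ with $Z\sim\mathrm{Geo}(1)$.
2. Put $\zeta_v=1$ if the label of $v$ equals the report of its group, and $\zeta_v=-1$ if they differ only in sign. In all other cases put $\zeta_v=0$. Let $\kappa=\ell\tau(1-\tau)^{d_u-1}$. The curator computes $W/\kappa$ by Lemma 2, with $\lambda=-\ln(1-\tau)$.
3. *TwoR-Hint.* Vertex $w$ sends $T+Z''$, where $T=\sum_{v\in B}\zeta_v$ and $Z''\sim\mathrm{Geo}(1)$. The estimate is $W(T+Z'')/(\pi\kappa)$.
4. *ThreeR-Hint.* In place of step 3, the vertices run TwoR-Sine with budget $1$, $k=\infty$ and fresh randomness on
$$A'=\{v\in A:\ v\text{ is alone},\ \zeta_v=1\},\qquad B'=\{v\in B:\ \zeta_v=1\}.$$
If its output is $\hat f'$, the estimate is $W\hat f'/(\pi'\kappa)$, where $\pi'=\pi+(1-\pi)/(2m)$.

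**Theoretical analysis for the hint algorithms.**

**Theorem 4.** *Both algorithms satisfy $\varepsilon$-edge LDP and are unbiased. On admissible inputs:*

- *TwoR-Hint has loss $O(ab/(M\ell))$ and communication $O(\ell\ln(2M)+\ln(2b))$.*
- *ThreeR-Hint has loss $O(a^2/\ell)$ and communication $O(\ell\ln(2M)+\ell b/(aM)+\ln(2b))$.*

*Proof.* One edge of $u$ affects the report of at most one group. It changes the probability of any report by a factor of at most $1+2m\pi/(1-\pi)\le1+2(e^\varepsilon+1)/39\le e^{\varepsilon-2}$. Round 1 thus costs $\varepsilon-1$. Given the reports, one edge changes $T$ by at most one, and changes $A'$ or $B'$ by at most one element. Privacy follows.

A given element of $A$ is alone with probability $\kappa$. Two given elements are both alone with probability

$$\ell(\ell-1)\tau^2(1-2\tau)^{d_u-2}\le\kappa^2,\tag2$$

because $1-1/\ell\le1-2\tau\le(1-\tau)^2$. On admissible inputs, $\kappa\asymp\ell/a$ and $\nu c^2\le1$. The group and label of a vertex outside $A$ are independent of the reports. Since $a\le b/M$,

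$$\mathbb E\sum_{v\in B}\zeta_v^2\le\ell\tau\left(a+\frac bm\right)\lesssim\frac{\ell b}{aM}.\tag3$$

Consider TwoR-Hint. Flipping the sign of an unselected vertex $v$ negates $\zeta_v$ and changes no other $\zeta_{v'}$. Hence $\mathbb E\zeta_v=\Pr(v\text{ is selected})$, and $\mathbb E[\zeta_v\zeta_{v'}]=\Pr(\text{both are selected})$ for $v\ne v'$. It follows that $\mathbb ET=c\pi\kappa$, and by (2) all covariances are nonpositive. So (3) bounds $\mathrm{Var}\,T$. Lemma 2 gives unbiasedness and loss $O((a/\ell)^2\cdot\ell b/(aM))$. The reports take $O(\ell\ln(2M))$ bits.

Consider ThreeR-Hint. We have $A'\cap B'=A'\cap B$. For $v\in A$, the events $v\in A'$ have probability $\pi'\kappa$ and are nonpositively correlated by (2). Thus $|A'\cap B'|$ has mean $c\pi'\kappa$ and variance at most $a\kappa$. By Theorem 3, $\hat f'$ has the same mean and variance $O(a\kappa+1)$. Lemma 2 gives unbiasedness and loss $O(a^2/\ell)$. The last two rounds cost $O(1+\mathbb E|A'|+\mathbb E|B'|)$ bits, which is $O(\ell b/(aM))$ by (3). ∎

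### 4.3 Keeping the constant of MultiR-DS

The preceding algorithms lose constant factors. If these matter, randomized response can instead be applied to bucket parities, as in [16]. In this subsection only, we follow [1] in allowing a real number as a message.

**Theorem 5.** *Fix $\varepsilon_0,\varepsilon_1,\varepsilon_2>0$, $\alpha\in[0,1]$, $\eta\in(0,1]$ and $b\ge1$. There is an unbiased two-round $(\varepsilon_0+\varepsilon_1+\varepsilon_2)$-edge LDP algorithm with loss at most $(1+\eta)F$ whenever $d_u,d_w\le b$. Each vertex sends two numbers and, in expectation, $O((b+\varepsilon_0^{-2})/\eta)$ indices from a range independent of the graph size.*

*Proof.* Let $k=\lceil c_1e^{\varepsilon_1}(b+\varepsilon_0^{-2})/\eta\rceil$ for a large constant $c_1$. Put $\delta=(b+\varepsilon_0^{-2})/k$, $\gamma=1-2/k$ and $\sigma_1^2=\sigma^2(\varepsilon_1)$.

Vertex $w$ hashes $B$ into $k$ buckets by a public uniform $h$. It flips each bucket parity with probability $1/(1+e^{\varepsilon_1})$ and lists the buckets reported odd. Their expected number is at most $b+ke^{-\varepsilon_1}$. It also sends $d_w+\mathrm{Geo}(\varepsilon_0)$. By Lemma 2 this determines $g=\gamma^{-d_w}W$, with $\nu=O(\delta/k)$ and $\mathbb Eg^2\le1+O(\delta)$.

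Let $\chi_j=\pm\coth(\varepsilon_1/2)$, with the minus sign for listed buckets. Then $\chi_j^2=1+4\sigma_1^2$. The mean of $\chi_{h(v)}$ is $\gamma^{d_w}$ for $v\notin B$ and $-\gamma^{d_w-1}$ for $v\in B$. Hence

$$S=\sum_{v\in A}\frac{1-g\chi_{h(v)}}{1+1/\gamma}$$

has mean $c$. Vertex $u$ releases $S$ by the Laplace mechanism, with budget $\varepsilon_2$ and sensitivity bound $(1+g\coth(\varepsilon_1/2))/2$. This adds variance at most $(1+O(\delta))\,2\sigma_1^2e^{\varepsilon_1}/\varepsilon_2^2$.

Each $\chi_{h(v)}$ has variance $4\sigma_1^2+O(\delta)$. For $v\ne v'$ and $t=|\{v,v'\}\cap B|$, the covariance of $\chi_{h(v)}$ and $\chi_{h(v')}$ is

$$\frac{1+4\sigma_1^2}k+(-1)^t\left[\left(1-\frac1k\right)\left(1-\frac4k\right)^{d_w-t}-\gamma^{2d_w-t}\right]=O\left(\frac{1+\sigma_1^2}k\right).$$

Here we used $\gamma^2-(1-4/k)=4/k^2$ and $d_w\le k$. Lemma 2 now gives $\mathrm{Var}\,S\le d_u(\sigma_1^2+O(\delta)(1+\sigma_1^2))$.

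Since $1+\sigma_1^2\le2e^{\varepsilon_1}\sigma_1^2$, for large $c_1$ the release has variance at most $(1+\eta)\sigma_1^2(d_u+2e^{\varepsilon_1}/\varepsilon_2^2)$. Run the other direction independently, and average with weights $\alpha$ and $1-\alpha$. Each vertex spends $\varepsilon_0+\varepsilon_1+\varepsilon_2$. ∎

### 4.4 Proof of the upper bounds in Theorem 1

The constant estimate $0$ has loss at most $a^2$. This suffices if $\rho\ge a$, because $a+\Phi_r\ge a(1+\sigma^2)\gtrsim a\rho$. Otherwise $D_u\le2a$ and $D_w\le2b$. For large $c_0$, the additive logarithmic terms in the communication bounds then total at most $C/2$. Let $c'$ be a small constant, with $c_0$ large in terms of $c'$.

OneR-Fold with $k=c'C$ has loss $O(\Phi_1)$. TwoR-Sine with $k=c'C$ has loss $O(a+a\sigma^2+ab/C)$. This gives the first term of $\Phi_2$. It also settles every $r\ge2$ when $\varepsilon<3$, since then $M\asymp1$.

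Let $\varepsilon\ge3$. TwoR-Hint with $\ell=\min\{a,\lfloor c'C/\ln(2M)\rfloor\}$ gives the second term of $\Phi_2$, because $b/M\le a+b\sigma^2$. For $r\ge3$, take

$$\ell=\min\left\{a,\left\lfloor\frac{c'C}{\ln(2M)+b/(aM)}\right\rfloor\right\}.$$

If $\ell\ge1$, ThreeR-Hint has loss $O(a+\Phi_3)$. If $\ell=0$, then $\Phi_3\gtrsim a^2$ and the constant estimate suffices. ∎

## 5 Lower bounds

Fix an $\varepsilon$-edge LDP algorithm, possibly biased. Suppose that on admissible inputs its loss is at most $R$ and its communication is at most $C$, where $C\ge1$.

### 5.1 From estimation to testing

Choose an order for the two messages within each round. Let $\Pi$ consist of the public string and all messages except the last, cut off after $20C$ message bits. It is a function of the transcript, so it is private. Grouping the probabilities of its bits by sender shows that its density on input $(x,y)$ has the product form $F_u(\Pi,x)F_w(\Pi,y)$.

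Take $N\le n_1$, $0<p\le q\le1/2$ and $0<\theta\le1/4$. Let $X,Y\in\{0,1\}^N$ be the lists of $u$ and $w$ on $N$ fixed vertices of $U$, with no other edges. Under $P$, the pairs $(X_i,Y_i)$ are i.i.d. with

$$\Pr(X_i=1)=p,\qquad\Pr(Y_i=1)=q,\qquad\Pr(X_i=Y_i=1)=p(q+\theta).$$

Under $P_0$, the lists are independent with the same marginals. All mutual informations below refer to $P$. The conditional probabilities $s_y=P(X_i=1\mid Y_i=y)$ and $t_x=P(Y_i=1\mid X_i=x)$ are

$$s_1=p+\frac{p\theta}q,\qquad s_0=p-\frac{p\theta}{1-q},\qquad t_1=q+\theta,\qquad t_0=q-\frac{p\theta}{1-p}.$$

They all lie in $(0,1)$.

Fix $i$ and let $V=(\Pi,X_{<i},Y_{>i})$. Given $(X_{<i},Y_{>i})$, the blocks $X_{>i}$, $Y_{<i}$ and $(X_i,Y_i)$ are independent. Averaging $F_u$ over $X_{>i}$ and $F_w$ over $Y_{<i}$ therefore shows that the density of $V$ given $X_i=x$, $Y_i=y$ factors as

$$K_{x,y}=f_x\,g_y.$$

For $s,t\in[0,1]$, put $f_s=(1-s)f_0+sf_1$, $g_t=(1-t)g_0+tg_1$ and $K_{s,t}=f_sg_t$. Each $K_{s,t}$ is a probability density. By privacy, changing one of the bits $x,y$ changes $K_{x,y}$ by a factor of at most $e^\varepsilon$. Define

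$$J_w^i=\int\frac{(K_{1,1}-K_{1,0})^2}{K_{1,t_0}},\qquad J_u^i=\int\frac{(K_{1,1}-K_{0,1})^2}{K_{s_0,1}},$$

with $0/0=0$, and put $S_w=\sum_iJ_w^i$ and $S_u=p\sum_iJ_u^i$. Thus $J_w^i$ measures what is revealed about an edge of $w$ at a position where $u$ has an edge.

**Lemma 4.** *Let $\Delta=Np\theta$. Suppose that the input is admissible with probability at least $19/20$ under both $P$ and $P_0$, and that $\Delta^2\ge320\max\{R,\ Np(q+\theta)\}$. Then*

$$4p\theta^2\,(S_w+S_u/q)>1/2.$$

*Proof.* Suppose $u$ sends the last message. If $w$ does, exchange $X$ and $Y$ in Step 1 and in the derivation of (4).

*Step 1: a test.* The count $c$ has mean $Npq$ under $P_0$ and $Npq+\Delta$ under $P$. Under both, its variance is at most $Np(q+\theta)$. Under either law, each of the following events has probability at most $1/20$:

- the input is not admissible;
- the input is admissible and $\Pi$ is cut off;
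- the input is admissible and $|\hat f-c|\ge\Delta/4$;
- $|c-\mathbb Ec|\ge\Delta/4$.

Unless $\Pi$ is cut off, the last message and $\hat f$ can be simulated from $(\Pi,X)$. Comparing $\hat f$ with $Npq+\Delta/2$ thus identifies the law with error at most $1/5$. Pinsker's inequality gives $\mathrm{KL}(P^{\Pi X}\|P_0^{\Pi X})\ge2(3/5)^2>1/2$.

*Step 2: splitting into coordinates.* Under $P_0$, the lists are independent given $\Pi$. The chain rule gives

$$I(X;Y)=\mathrm{KL}(P^{\Pi X}\|P_0^{\Pi X})+\mathbb E\,\mathrm{KL}(P^{Y|\Pi X}\|P_0^{Y|\Pi}).$$

The last term is at least $I(X;Y\mid\Pi)$. This yields the known inequality [7, 8]

$$\mathrm{KL}(P^{\Pi X}\|P_0^{\Pi X})\le I(X;Y)-I(X;Y\mid\Pi).\tag4$$

Applying the chain rule in both arguments gives $I(X;Y\mid\Pi)\ge\sum_iI(X_i;Y_i\mid\Pi,X_{<i},Y_{>i})$. So the right side of (4) is at most $\sum_i\Gamma_i$, where $\Gamma_i=I(X_i;Y_i)-I(X_i;Y_i\mid V)$.

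*Step 3: one coordinate.* The density of $V$ is $f_xg_{t_x}$ given $X_i=x$, and $f_{s_y}g_y$ given $Y_i=y$. Let $\bar K$ be its unconditional density. Then

$$\Gamma_i=I(X_i;V)+I(Y_i;V)-I(X_i,Y_i;V)=\mathbb E\ln\frac{f_{s_{Y_i}}(V)\,g_{t_{X_i}}(V)}{\bar K(V)}.$$

Adding $\mathrm{KL}(\bar K\|K_{s_0,t_0})\ge0$ replaces the denominator by $f_{s_0}g_{t_0}$. The ratio of the $f$'s is then $1$ unless $Y_i=1$, and the ratio of the $g$'s is $1$ unless $X_i=1$. Using $\mathrm{KL}\le\chi^2$,

$$\begin{aligned}\Gamma_i&\le q\,\mathrm{KL}(K_{s_1,1}\|K_{s_0,1})+p\,\mathrm{KL}(K_{1,t_1}\|K_{1,t_0})\\&\le q(s_1-s_0)^2J_u^i+p(t_1-t_0)^2J_w^i.\end{aligned}$$

Finally, $s_1-s_0\le2p\theta/q$ and $t_1-t_0\le2\theta$. Summing over $i$ proves the lemma. ∎

### 5.2 What privacy and communication allow

**Lemma 5.**

*(a) We have $S_w\le N/\sigma^2$ and $S_u\le Np/\sigma^2$.*

*If $q=1/2$ and $p\le1/20$, the following also hold.*

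*(b) $S_u\lesssim C\Lambda_0/\ln(2\Lambda_0)$, where $\Lambda_0=\min\{e^\varepsilon,1/p\}$.*

*(c) $S_w\lesssim C$ if, in $\Pi$, all messages of $w$ precede all messages of $u$.*

*(d) $S_w\lesssim C\min\{e^\varepsilon,\ 1/(p\ln(1/p))\}$.*

*Proof.* (a) If a likelihood ratio $z$ lies in $[e^{-\varepsilon},e^\varepsilon]$, then $\mathbb E[(e^\varepsilon-z)(z-e^{-\varepsilon})]\ge0$. Since $\mathbb Ez=1$, this gives

$$\mathbb E(z-1)^2\le(e^\varepsilon-1)(1-e^{-\varepsilon})=\sigma^{-2}.$$

So $J_w^i\le\sigma^{-2}$ if its denominator is replaced by $K_{1,0}$ or by $K_{1,1}$. Convexity of $1/x$ extends this to the mixture $K_{1,t_0}$. The same argument bounds $J_u^i$.

For the remaining parts, note that $p/2\le s_0\le p\le s_1\le3p/2$ and $1/4\le t_0\le1/2$. Put $I_u^i=I(X_i;V\mid Y_i)$ and $I_w^i=I(Y_i;V\mid X_i)$. Independence across coordinates gives

$$I_u^i\le I(X_i;\Pi\mid X_{<i},Y),\qquad I_w^i\le I(Y_i;\Pi\mid Y_{>i},X).$$

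Given the public string, $\Pi$ has entropy $O(C)$. By the chain rule,

$$\sum_i(I_u^i+I_w^i)\lesssim C.\tag5$$

Write each mutual information as an average of divergences and drop some terms. This gives

$$I_u^i\ge\frac p4\sum_{y\in\{0,1\}}\mathrm{KL}(K_{1,y}\|K_{s_y,y}),\qquad I_w^i\ge\frac18\,\mathrm{KL}(K_{0,1}\|K_{0,t_0}).\tag6$$

Let $\psi(z)=z\ln z-z+1\ge0$, so that $\mathrm{KL}(Q\|Q')=\int Q'\psi(Q/Q')$. The ratio $\psi(z)/(z-1)^2=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$ decreases in $z$. Hence, for $\Lambda\ge1$,

$$Q\le\Lambda Q'\quad\Longrightarrow\quad\chi^2(Q\|Q')\lesssim\frac{\Lambda}{\ln(2\Lambda)}\,\mathrm{KL}(Q\|Q').\tag7$$

(b) We have $K_{s_0,1}\ge K_{s_1,1}/3$ and $K_{1,1}-K_{s_1,1}=(1-s_1)(K_{1,1}-K_{0,1})$. So $J_u^i\lesssim\chi^2(K_{1,1}\|K_{s_1,1})$. Privacy and $s_1\ge p$ give $K_{1,1}\le\Lambda_0K_{s_1,1}$. Now apply (7), (6) and (5).

(c) Consider the analogue of $J_w^i$ at a position where $u$ has no edge:

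$$\tilde J^i=\int\frac{(K_{0,1}-K_{0,0})^2}{K_{0,t_0}}.$$

Since $K_{0,1}\le4K_{0,t_0}$, (7) and (6) give $\tilde J^i\lesssim I_w^i$, for any order of the messages.

The quantities $J_w^i$ and $\tilde J^i$ are the means of $((g_1-g_0)/g_{t_0})^2$ under $K_{1,t_0}$ and $K_{0,t_0}$ respectively. Under the hypothesis of (c), this function depends only on the public string, the messages of $w$, and $X_{<i}$. Their joint law is the same under both densities, because $w$ has heard nothing from $u$. So $J_w^i=\tilde J^i$, and (5) applies.

(d) For $\Lambda\ge1$, let $E=\{f_1>\Lambda f_0\}$. The integrand of $J_w^i$ is $f_1(g_1-g_0)^2/g_{t_0}$. Outside $E$, it is at most $\Lambda$ times the integrand of $\tilde J^i$. Everywhere, it is at most $4(K_{1,0}+K_{1,1})$. Therefore

$$J_w^i\lesssim\Lambda I_w^i+\int_E(K_{1,0}+K_{1,1}).\tag8$$

For $\Lambda=e^\varepsilon$, privacy makes the integral vanish, so $S_w\lesssim Ce^\varepsilon$.

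Now take $\Lambda=p^{-1/2}\ge4$. On $E$,

$$z_y:=\frac{f_1}{f_{s_y}}\ge\frac1{1/\Lambda+s_y}\ge\frac\Lambda2\ge2,$$

so $\psi(z_y)\gtrsim z_y\ln z_y\gtrsim z_y\ln(1/p)$. By (6),

$$I_u^i\gtrsim p\ln(1/p)\int_E(K_{1,0}+K_{1,1}).$$

Insert this in (8), use $p^{-1/2}\lesssim1/(p\ln(1/p))$, and sum using (5). ∎

### 5.3 Proof of the lower bounds in Theorem 1

Take $N=b$, $q=1/2$ and $p=a/(20b)$. By Markov's inequality, the input is admissible with probability at least $19/20$. Put $\Delta^2=320(R+a)$ and $\theta=20\Delta/a$, so that $\Delta=Np\theta$.

If $\theta>1/4$, then $R+a\gtrsim a^2$ and we are done. Otherwise Lemma 4 applies. Since $p\theta^2=20\Delta^2/(ab)$, it gives

$$R+a\gtrsim\frac{ab}{S_u+S_w}\tag9$$

for every ordering of the messages within rounds. Note also that $M\le\Lambda_0\le20M$.

*Any number of rounds.* Parts (a), (b) and (d) of Lemma 5 give

$$S_u+S_w\lesssim\min\left\{\frac b{\sigma^2},\ CM,\ \frac{Cb}{a\ln(2M)}\right\}.$$

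By (9), $R+a\gtrsim\Phi_3$.

*Two rounds.* Order the four messages as $w,u,u,w$. The last is not part of $\Pi$, so part (c) applies. Together with (a) and (b),

$$S_w\lesssim\min\left\{\frac b{\sigma^2},\,C\right\},\qquad S_u\lesssim\min\left\{\frac a{\sigma^2},\,\frac{CM}{\ln(2M)}\right\}.$$

By (9), $R+a\gtrsim\Phi_2$.

*One round.* With the order $u,w$, only $u$ speaks in $\Pi$. Then $S_w=0$, and (a) gives $R+a\gtrsim b\sigma^2$. With the order $w,u$, we have $S_u=0$, and (c) gives $R+a\gtrsim ab/C$. Hence $R+a\gtrsim\Phi_1$.

*Bounded budgets.* It remains to show that $R=\Omega(a)$ when $\varepsilon\le\varepsilon^*$, with a constant depending on $\varepsilon^*$. The algorithm is also private with any larger budget, so we may assume $\varepsilon=\varepsilon^*\ge1$. Then $\sigma^2\le1$.

Take $N=a$, $p=q=\sigma^2/10240$ and $\theta^2=640/a$. Every input is then admissible. Suppose first that $a\ge640/p^2$, so that $\theta\le p$. Then

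$$\Delta^2=640ap^2\ge320Np(q+\theta),$$

while Lemma 5(a) gives $4p\theta^2(S_w+S_u/q)\le8Np\theta^2/\sigma^2=1/2$. Lemma 4 therefore forces $R>\Delta^2/320=2ap^2$.

For the remaining, bounded values of $a$, compare $A=\emptyset$ and $A=\{v\}$, with $B=\{v\}$. Privacy and $\hat f^2+(\hat f-1)^2\ge1/2$ give $R\ge e^{-\varepsilon^*}/4$.

For every $\varepsilon\le\varepsilon^*$ we have $\sigma^2=\Theta(\varepsilon^{-2})$ and $M=\Theta(1)$, with constants depending on $\varepsilon^*$. The second statement of Theorem 1 now follows from the first. ∎

## 6 Related Work

**Graph analysis and sparse vectors under LDP.** The problem, the single-source pattern and the double-source average are due to [1]. A later paper extends this approach to biclique counting [17]. Zhou et al. [3] encode a $d$-sparse vector by a noisy signed sketch of $O(d\log d)$ bits. Hillebrand et al. [2] simulate randomized response with $O(\varepsilon d)$ bits, at the price of more than doubling the privacy budget. These works already remove the dependence on the universe size, but they do not prove communication lower bounds.

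Several of our algorithmic ingredients have precedents. Algorithm 1 adds nesting and rounding to the sketch of [11, 3]. Periodic one-bit encodings appear in signal processing [13], and noisy parity sketches in [16]. Our hint is a form of local hashing [14]. Imola et al. [15] use a vertex's noisy edges to limit its download when counting triangles.

**Two-party differential privacy.** McGregor et al. [4] and Haitner et al. [5] show that, for constant $\varepsilon$, private inner products of $n$-bit vectors need error of order $\sqrt n$. This corresponds to the case $a=b$, $C=\infty$ of Theorem 1. Chakraborty, Auddy and Cai [6] find interactive and non-interactive minimax rates for privately estimating a correlation from vertically split samples. A related cost of $n/e^\varepsilon$ is known for differentially private retrieval in a restricted storage model [20]. We know of no earlier joint characterization in terms of unequal degrees, privacy, communication and rounds.

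**Communication complexity.** Without privacy, our problem is a relative of Gap-Hamming [18] and lopsided set disjointness [19]. Inequality (4) and its use for estimation come from [7, 8]. Liu [9] applies it to biased Bernoulli pairs and shows that interaction helps there. Conditioning on $(X_{<i},Y_{>i})$ is a standard direct-sum device [10]. What we add is the one-coordinate bound in Step 3 of Lemma 4 and its combination with privacy in Lemma 5.

## 7 Conclusion

We have characterized the loss of common neighborhood estimation under edge LDP in terms of the degrees, the budget, the communication and the number of rounds. For bounded budgets, one round pays for the larger degree and two rounds pay only for the smaller one. In both cases the communication must scale with the larger degree. For large budgets, a private hint and a third round reduce this cost.

Our bounds assume pure privacy, free public randomness and a silent opposite layer. When $\varepsilon$ is unbounded, they do not resolve losses below order $a$, and that range remains open.

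## References

[1] Y. He, K. Wang, W. Zhang, X. Lin, Y. Zhang. Common neighborhood estimation over bipartite graphs under local differential privacy. SIGMOD 2025. arXiv:2502.01904.

[2] Q. Hillebrand, V. Suppakitpaisarn, T. Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234.

[3] M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. IEEE S&P 2022.

[4] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[5] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[6] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. NeurIPS 2025.

[7] Y. Xiang, Y.-H. Kim. Interactive hypothesis testing against independence. ISIT 2013.

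[8] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[9] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

[10] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[11] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[12] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[13] P. Boufounos. Universal rate-efficient scalar quantization. IEEE Trans. Inf. Theory, 2012.

[14] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security 2017.

[15] J. Imola, T. Murakami, K. Chaudhuri. Communication-efficient triangle counting under local differential privacy. USENIX Security 2022.

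[16] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.

[17] Y. He, W. Zhang, K. Wang, X. Lin, Y. Zhang, W. Ni. Efficient and effective biclique counting with local differential privacy. SIGMOD 2026.

[18] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. STOC 2011.

[19] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. SIAM J. Comput., 2011.

[20] S. Patel, G. Persiano, K. Yeo. What storage access privacy is achievable with small overhead? PODS 2019.
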